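\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\nin}{n^{\mathrm{i}}}
\newcommand{\nout}{n^{\mathrm{o}}}
\newcommand{\dout}{d^{\mathrm{o}}}
\newcommand{\Rin}{R^{\mathrm{i}}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Exponent--Optimal Thresholds for Multi--Trial Error/Erasure Decoding in the Exponential Error Model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Senger, Sidorenko, Bossert, and Zyablov determined the best $z$ erasing thresholds for a concatenated code whose outer decoder has a constant error/erasure tradeoff factor $1<\lambda\leq 2$. We give a short proof of their theorem, including uniqueness, for all $z$ and all such $\lambda$, and we correct a misprinted exponent in its statement. As in their work, exponential bounds on the error and erasure probabilities of the inner decoder are taken as exact, and optimality refers to the leading exponential term of the residual codeword error probability. Each decoding trial is weighted with the gap between its threshold and the next one. For gaps in geometric progression, the weighted cost of a symbol telescopes, which bounds the error probability from above. Every other threshold set is ruled out by a single failure pattern. The terms that the original derivation neglects are bounded explicitly.
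\end{abstract}

\section{Introduction}\label{sec:intro}

In {\em multi--trial error/erasure (MTEE)} decoding, which goes back to Forney's {\em Generalized Minimum Distance (GMD)} decoding \cite{forney_gmd, forney_book}, an algebraic decoder is run several times on one received word while more and more doubtful symbols are withheld from it. In a concatenated code, the reliabilities come from the inner decoder. Following Blokh and Zyablov \cite{bz}, one can fix $z$ thresholds in advance and erase in trial $k$ all symbols whose reliability is below the $k$--th threshold.

The best thresholds depend on the {\em tradeoff factor} $\lambda$ of the outer decoder, i.e. on the number of erasures that cost as much as one error. Blokh and Zyablov found them for {\em Bounded Minimum Distance (BMD)} decoders, where $\lambda=2$. Senger, Sidorenko, Bossert, and Zyablov considered $\lambda=(\ell+1)/\ell$ for integers $\ell$ in \cite{ssbz10}. In \cite{ssbz11}, they treated all $1<\lambda\leq 2$ in order to cover the list decoder of Guruswami and Sudan \cite{gs}. Their main result \cite[Theorem~2]{ssbz11} is our subject. It describes the inner decoder by two exponential expressions based on \cite{forney68}, which are used as if they were exact, and it compares threshold sets by the leading exponential term of the codeword error probability. We keep both conventions.

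The known derivation is spread over \cite{ssbz10} and \cite{ssbz11}. It writes the error probability as a multinomial sum over $2z+1$ symbol classes, replaces the $z$ failure inequalities by equalities, and locates the largest summand among the vertices of a simplex. It then argues that the vertex terms must be equal, estimates the class probabilities by treating Voronoi cells as spheres, and solves a second--order recurrence with two boundary conditions, separately for $\lambda<2$ and $\lambda=2$.

Our proof does not evaluate the error probability of a general threshold set. One weighted sum gives an upper bound for the claimed optimum, one failure pattern gives a lower bound for any competitor, and one chain of inequalities compares the two. The multinomial sum, the passage to equalities, the class probabilities, and the second--order recurrence all disappear. In particular, neither Theorem~1 nor Lemma~1 of \cite{ssbz11} is used.

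The ingredients have a history. Averaging over the decoding trials is Forney's idea \cite{forney_gmd, forney_book}. Wang and Luo \cite{wang_luo} applied it to a fixed number of equally spaced thresholds for $\lambda=2$. Our failure patterns are the vertices from \cite[Eq.~(9)]{ssbz10}, written for general $\lambda$ and rounded to integers. Geometrically spaced thresholds also maximize the decoding radius \cite{ssbz08}. What we add is a choice of weights for which Forney's averaging meets these patterns for every $\lambda$ and $z$. The topic is also treated in Senger's dissertation \cite{senger_thesis}. We could not consult that work or the book \cite{bz}, so our comparison refers to \cite{ssbz10, ssbz11}.

Section~\ref{sec:conc} fixes the decoder, the model, and the meaning of optimality. Section~\ref{sec:thresholds} contains the complete proof. Section~\ref{sec:real}, on which the proof does not depend, explains what the result says about actual inner codes and about outer codes of small distance. Section~\ref{sec:conclusions} sums up.

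\section{MTEE Decoding and the Exponential Model}\label{sec:conc}

Each of the $\nout$ symbols of an outer codeword is encoded with a binary inner code of length $\nin$ and rate $\Rin$ and sent over a {\em binary symmetric channel (BSC)}. From a received block $\vec{r}$, the inner {\em Maximum Likelihood (ML)} decoder obtains an estimate $\tilde{\vec{c}}$ with reliability
\begin{equation*}
  v:=\frac{1}{\nin}\ln
  \frac{\Pr(\vec{r}\,|\,\tilde{\vec{c}})}
       {\sum_{\vec{c}\neq\tilde{\vec{c}}}\Pr(\vec{r}\,|\,\vec{c})},
\end{equation*}
where the sum runs over inner codewords. Given thresholds $T_1\leq\cdots\leq T_z$, trial $k$ erases the symbols with $v<T_k$. If this leaves $\varepsilon_k$ errors and $\tau_k$ erasures, then the trial fails if and only if
\begin{equation}\label{eqn:fail}
  \lambda\varepsilon_k+\tau_k>\delta.
\end{equation}
Here, $1<\lambda\leq 2$, and the integer $\delta$, $1\leq\delta<\nout$, is the number of erasures that the outer decoder can correct. The {\em residual codeword error probability} $P_e$ is the probability that all $z$ trials fail.

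Let $E_0=E_0(\Rin)$ be Gallager's exponent \cite{gallager} and $s$ its optimization parameter. They are spelled out in Section~\ref{sec:real}; the proof only needs that both are positive. We normalize by
\begin{equation*}
  N:=E_0\,\nin,\qquad u_k:=s\,T_k/E_0,
\end{equation*}
and write $\vec{u}=(u_1,\ldots,u_z)$ for a threshold set. For one symbol and a normalized threshold $u$, consider the events
\begin{align*}
  A(u)&:=\{\text{the symbol is wrong or erased}\},\\
  B(u)&:=\{\text{the symbol is wrong and not erased}\}.
\end{align*}
As $u$ increases, $A(u)$ grows and $B(u)$ shrinks. Moreover, $B(u)\subseteq A(u')$ for all $u,u'$.

In the {\em exponential model}, the symbols are independent and, for $0\leq u\leq 1$,
\begin{equation}\label{eqn:model}
  \Pr(A(u))=e^{-N(1-u)},\quad \Pr(B(u))=e^{-N(1+u)}.
\end{equation}
These are the expressions \cite[Eqs.~(11), (12)]{ssbz10} from which the original derivation starts.

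It suffices to consider thresholds in $[0,1]$. Indeed, $\Pr(A(0))=\Pr(B(0))$ means that $v\geq 0$ almost surely, so a negative threshold acts like $0$. Since $\Pr(A(1))=1$ and $\nout>\delta$, a trial with any threshold $u\geq 1$ fails almost surely. Thus, clipping to $[0,1]$ does not change $P_e$.

The leading exponential term of $P_e$ is measured by
\begin{equation*}
  \eta(\vec{u}):=\liminf\,\frac{-\ln P_e(\vec{u})}{N\delta}.
\end{equation*}
The limit is taken for fixed $z$, $\lambda$, and $\vec{u}$, along any given sequence of parameters with $\delta\to\infty$ and $\nout/(N\delta)\to 0$. For example, both lengths may grow while $E_0$ and $\delta/\nout$ are fixed. A threshold set is {\em optimal} if it maximizes $\eta$. We will also obtain the statement in the form used in \cite{ssbz11}, where an approximation of $P_e$ is minimized for fixed parameters.

\section{Optimal Threshold Locations}\label{sec:thresholds}

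Let $q:=1/(\lambda-1)$ and define, for $k=0,\ldots,z+1$,
\begin{equation}\label{eqn:t}
  t_k:=\frac{\sigma_k}{\sigma_{z+1}},\qquad
  \sigma_k:=2\sum_{i=0}^{k-1}q^i-1.
\end{equation}
Then $t_0=-t_1$ and $0<t_1<\cdots<t_{z+1}=1$. The gaps $g_k:=t_{k+1}-t_k=2q^k/\sigma_{z+1}$ satisfy
\begin{equation}\label{eqn:gaps}
  (\lambda-1)\,g_k=g_{k-1},\qquad k=1,\ldots,z.
\end{equation}
Our candidate is $\vec{t}:=(t_1,\ldots,t_z)$.

\begin{lemma}\label{lemma:upper}
In the exponential model, and also if (\ref{eqn:model}) only holds with ``$\leq$'' in place of ``$=$'',
\begin{equation*}
  P_e(\vec{t})\leq(2z+1)^{\nout}e^{-N\delta(1-t_1)}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
A symbol contributes $\ind{A(t_k)}+(\lambda-1)\ind{B(t_k)}$ to the left side of (\ref{eqn:fail}). Give trial $k$ the weight $g_k$. By (\ref{eqn:gaps}), the weighted contributions of the symbol add up to
\begin{equation*}
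  W:=\sum_{k=1}^{z}\left(g_k\ind{A(t_k)}+g_{k-1}\ind{B(t_k)}\right).
\end{equation*}
The events in this sum form a chain,
\begin{equation*}
  A(t_z)\supseteq\cdots\supseteq A(t_1)\supseteq
  B(t_1)\supseteq\cdots\supseteq B(t_z).
\end{equation*}
If none of them occurs, then $W=0$. If the last one that occurs is $A(t_k)$, the sum telescopes to $W=1-t_k$. If it is $B(t_k)$, then $W=(1-t_1)+(t_k-t_0)=1+t_k$. These $2z+1$ values are distinct, so (\ref{eqn:model}) gives
\begin{equation*}
  \Pr(W=w)\leq e^{-Nw}
\end{equation*}
for each of them.

If all trials fail, the weighted sum of the inequalities (\ref{eqn:fail}) shows that the values $w_j$ of the $\nout$ symbols satisfy
\begin{equation*}
  \sum_j w_j>\delta\,(g_1+\cdots+g_z)=\delta(1-t_1).
\end{equation*}
There are at most $(2z+1)^{\nout}$ such vectors $(w_j)$. By independence, each has probability at most $e^{-N\delta(1-t_1)}$.
\end{IEEEproof}

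Now let $\vec{u}$ be any threshold set in $[0,1]$. Put $u_0:=-u_1$, $u_{z+1}:=1$, and
\begin{align*}
  \mu_k(\vec{u})&:=\frac{(1+u_k)+(\lambda-1)(1-u_{k+1})}{\lambda},\\
  \mu(\vec{u})&:=\min_{0\leq k\leq z}\mu_k(\vec{u}).
\end{align*}
Note that $\mu_0(\vec{u})=1-u_1$.

\begin{lemma}\label{lemma:lower}
In the exponential model,
\begin{equation*}
  P_e(\vec{u})\geq e^{-N(\delta\mu(\vec{u})+2)}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $k$ attain the minimum. If $k=0$, let $A(u_1)$ occur for the first $\delta+1$ symbols. This defeats all trials and has probability $e^{-N(\delta+1)\mu_0(\vec{u})}$, where $\mu_0(\vec{u})\leq 1$.

If $k\geq 1$, let $B(u_k)$ occur for the first $a:=\lfloor\delta/\lambda\rfloor+1$ symbols and $A(u_{k+1})$ for the next $\delta+1-a$. Trials $1,\ldots,k$ fail because they see at least $a$ errors. All later trials fail because they see at least $\delta+1$ symbols that are wrong or erased. The probability of this pattern is $e^{-Nx}$ with
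\begin{equation*}
  x=a(1+u_k)+(\delta+1-a)(1-u_{k+1}).
\end{equation*}
This expression is non--decreasing in $a$. Replacing $a$ by $\delta/\lambda+1$ gives $x\leq\delta\mu_k(\vec{u})+1+u_k\leq\delta\mu(\vec{u})+2$.
\end{IEEEproof}

Without the rounding term $2$, the bound becomes
\begin{equation*}
  \tilde{P}_e(\vec{u}):=e^{-N\delta\mu(\vec{u})}.
\end{equation*}
This is the approximation of $P_e$ that is minimized in \cite{ssbz11}. In the notation of that paper, $e^{-N\delta\mu_k(\vec{u})}$ is the value assigned to $p_c^{\delta}$ for $k=0$, to $p_l^{\delta/\lambda}$ for $k=z$, and to $(\underline{p}_k^{\,q}\,\overline{p}_k)^{\delta(1-1/\lambda)}$ otherwise; see also \cite[Eq.~(9)]{ssbz10}. We can now prove the main theorem for both criteria.

\begin{theorem}[{cf. \cite[Theorem 2]{ssbz11}}]\label{thm:main}
Assume the exponential model, and let $z\geq 1$ and $1<\lambda\leq 2$. Then $\vec{t}$ is the unique minimizer of $\tilde{P}_e$ for every $N$ and $\delta$, and it is the unique maximizer of $\eta$. For $\lambda<2$, the corresponding thresholds are
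\begin{equation}\label{eqn:T}
  T_k=\frac{E_0(\Rin)}{s}\cdot
  \frac{2\left(\frac{1}{\lambda-1}\right)^{k-1}-\lambda}
       {2\left(\frac{1}{\lambda-1}\right)^{z}-\lambda},
  \quad k=1,\ldots,z.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By (\ref{eqn:gaps}), $\mu_k(\vec{t})=\mu_{k-1}(\vec{t})$ for $k=1,\ldots,z$, so all $\mu_k(\vec{t})$ equal $1-t_1$. Suppose that $\mu(\vec{u})\geq 1-t_1$, and put $\Delta_k:=u_k-t_k$. The inequalities $\mu_k(\vec{u})\geq\mu_k(\vec{t})$, $k=0,\ldots,z$, read
\begin{equation*}
  0\geq\Delta_1\geq(\lambda-1)\Delta_2\geq\cdots
  \geq(\lambda-1)^z\Delta_{z+1}=0.
\end{equation*}
Hence $\vec{u}=\vec{t}$, which proves the claim on $\tilde{P}_e$. For $\vec{u}\neq\vec{t}$, Lemmas~\ref{lemma:lower} and~\ref{lemma:upper} now give
\begin{equation*}
  \eta(\vec{u})\leq\mu(\vec{u})<1-t_1\leq\eta(\vec{t}).
\end{equation*}
Finally, for $\lambda<2$ the geometric sum in (\ref{eqn:t}) yields $\sigma_k=(2q^{k-1}-\lambda)/(2-\lambda)$, and (\ref{eqn:T}) follows.
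\end{IEEEproof}

The formula printed in \cite[Theorem~2]{ssbz11} has $z-1$ instead of $z$ in the denominator. This is a misprint. It would give $u_z=1$, hence $P_e=1$ for $z=1$. The system \cite[Eqs.~(2)--(4)]{ssbz11} and the error probability in \cite[Theorem~3]{ssbz11} both agree with (\ref{eqn:T}).

\begin{corollary}[Blokh and Zyablov \cite{bz}]\label{cor:bmd}
For $\lambda=2$, the optimal thresholds in the exponential model are
\begin{equation*}
  T_k=\frac{E_0(\Rin)}{s}\cdot\frac{2k-1}{2z+1}.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
Here, $q=1$ and $\sigma_k=2k-1$.
\end{IEEEproof}

The approximations in \cite[Theorem~3 and Corollary~2]{ssbz11} follow as well, now with explicit error terms.

\begin{corollary}\label{cor:Pe}
In the exponential model,
\begin{equation*}
  e^{-2N}\leq P_e(\vec{t})\,e^{N\delta(1-t_1)}\leq(2z+1)^{\nout},
\end{equation*}
where $1-t_1=2(q^z-1)/(2q^z-\lambda)$ for $1<\lambda<2$ and $1-t_1=2z/(2z+1)$ for $\lambda=2$.
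\end{corollary}

\begin{IEEEproof}
Apply both lemmas to $\vec{t}$ and use $\mu(\vec{t})=1-t_1$.
\end{IEEEproof}

\section{Dealing with Actual Inner Codes and Small $\delta$}\label{sec:real}

For a good inner code, the expressions (\ref{eqn:model}) are upper bounds. We include the standard argument of Gallager \cite{gallager} and Forney \cite{forney68}. Let $0<p<1/2$ be the crossover probability. For $0\leq\rho\leq 1$, put $\beta:=1/(1+\rho)$ and $Z:=p^{\beta}+(1-p)^{\beta}$. Then
\begin{equation*}
  E_0(\Rin):=\max_{0\leq\rho\leq 1}
  \left\{\rho(1-\Rin)\ln 2-(1+\rho)\ln Z\right\}.
\end{equation*}
We fix a maximizing $\rho$ and set $s:=\rho/(1+\rho)$.

\begin{lemma}\label{lemma:inner}
If $E_0(\Rin)>0$ and $m:=\Rin\nin$ is a positive integer, then some binary linear code of length $\nin$ and dimension $m$ satisfies (\ref{eqn:model}) with ``$\leq$'' for all $0\leq u\leq 1$.
\end{lemma}

\begin{IEEEproof}
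Let $Q$ be the distribution of the channel's error vector $\vec{e}$, let $G$ be a uniformly random binary $m\times\nin$ matrix, and put $\Lambda:=\sum_{\vec{a}\neq\vec{0}}Q(\vec{e}+\vec{a}G)/Q(\vec{e})$. Since $\beta\leq 1$ and $s=\beta\rho$,
\begin{equation*}
  \Lambda^s\leq Q(\vec{e})^{-s}
  \Bigl(\sum_{\vec{a}\neq\vec{0}}Q(\vec{e}+\vec{a}G)^{\beta}\Bigr)^{\rho}.
\end{equation*}
Each $\vec{a}G$ is uniformly distributed. Jensen's inequality and $1-s=\beta$ therefore give
\begin{equation*}
  \mathbb{E}\,\Lambda^s\leq
  Z^{\nin}\bigl(2^{m-\nin}Z^{\nin}\bigr)^{\rho}=e^{-N}.
\end{equation*}
Fix $G$ such that the mean over $\vec{e}$ obeys this bound. It has full rank, since otherwise $\Lambda\geq 1$ for all $\vec{e}$.

Now $\Lambda$ is the total likelihood of the wrong codewords divided by that of the transmitted one. A correct ML estimate has $\Lambda=e^{-\nin v}$, and a wrong one has $\Lambda\geq\max\{1,e^{\nin v}\}$. Thus, $A(u)$ implies $\Lambda^s\geq e^{-Nu}$, and $B(u)$ implies $\Lambda^s\geq e^{Nu}$. Markov's inequality completes the proof.
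\end{IEEEproof}

With this inner code, Lemma~\ref{lemma:upper} bounds the true error probability without any modeling assumption. It also applies to stronger outer decoders, since it only uses that a failure implies (\ref{eqn:fail}).

Lemma~\ref{lemma:lower} does need the model. The model is consistent: let $Y$ be exponentially distributed with mean $1/N$, call the symbol correct if $Y<1$, and put $v:=|1-Y|\,E_0/s$. Then (\ref{eqn:model}) holds. Consequently, both lemmas and Theorem~\ref{thm:main} remain valid if $P_e$ denotes the worst case over all independent symbol statistics that obey (\ref{eqn:model}) with ``$\leq$''. We do not claim that $\vec{t}$ minimizes the exact error probability for a particular inner code, for which these bounds may be loose.

The rounding term in Lemma~\ref{lemma:lower} cannot simply be dropped. For $z=\delta=1$, decoding fails exactly when there is at least one error or there are at least two erasures. For fixed $\nout$ and $N\to\infty$, the quantity $-N^{-1}\ln P_e$ then tends to $\min\{1+u_1,\,2(1-u_1)\}$. This is largest at $u_1=1/3$, whereas $t_1=(\lambda-1)/(\lambda+1)<1/3$ for $\lambda<2$. So the theorem has to be read as a statement on the leading term, as we have done.

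\section{Conclusions}\label{sec:conclusions}

We reproved the threshold formula of \cite{ssbz11} in its original setting, i.e. for the exponential model and the leading exponential term of $P_e$, for all $z\geq 1$ and $1<\lambda\leq 2$ at once. The proof also explains the formula. The gaps of $-t_1,t_1,\ldots,t_z,1$ grow by the factor $1/(\lambda-1)$, and this makes the weighted decoding cost of a symbol equal to the exponent of the event that causes it.

\end{document}
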